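# Neural Fourier Transforms with Few Frequencies: The Price in Conditioning for Band-Limited Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural Fourier Transform (NFT) encodes data nonlinearly so that a group acts linearly on the code. We determine how far the nonlinearity can reduce the number of latent frequencies, for continuous shifts of signals of bandwidth $K$ and with multiplicities left free. A lossless linear encoder needs all $K$ frequencies, whereas $(\log K)^{2+o(1)}$ are necessary and sufficient for a nonlinear one. The price is the condition number $\kappa$, the product of the Lipschitz constants of the encoder and the decoder. For every budget $r$ from twice the minimum up to $K$, the best lossless NFT has $1+\log\kappa=\Theta(K\log K/(r\log r))$. We also find the leading constant when $r=K^{o(1)}$ is much larger than the minimum. For periodic signals with a uniformly random fundamental frequency and boundedly many harmonics, and for $\kappa\to\infty$ at most polynomial in $K$, the optimal mean squared loss follows a Gaussian law of Erdős–Kac type.

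## 1 Introduction

Many datasets carry a group action, and equivariant features are a standard way to expose it. The basic example is the Fourier transform (FT), which turns the shift of a signal into one planar rotation for each frequency.

Koyama, Fukumizu, Hayashi and Miyato [1] proposed the Neural Fourier Transform, in which a nonlinear encoder and decoder replace FT and its inverse. Their latent variable is an $a\times m$ matrix on which the group acts from the left. The height $a$ limits the number of frequencies, and the width $m$ supplies multiplicity. Their theory presents the latent frequencies as intrinsic to the action, and a bottleneck as a filter that keeps the strongest ones.

A nonlinear encoder, however, can use frequencies that are absent from the data. For example, $z\mapsto(z^2,z^3)$ is injective and replaces frequency 1 by frequencies 2 and 3. Substitutions of this kind can also save frequencies. The four numbers $30,154,273,715$ have the six pairwise gcds $2,3,5,7,11,13$, and they suffice to encode every signal with those six frequencies. We ask how large the saving can be, and what it costs.

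We answer both questions for continuous shifts of band-limited signals. Let $K$ be the bandwidth, $r$ the number of latent frequencies, and $\kappa$ the condition number.

1. We reduce the design of an NFT to a problem about gcds of integers of bounded size (Sec 3).
2. We prove lower bounds and give constructions that meet them (Sec 4).
   - *Existence.* The least $r$ that permits lossless encoding is of order $(\log K/\log\log K)^2$, up to a factor $\log\log\log K$.
   - *Conditioning.* From twice this minimum up to $K$, we determine the optimal $1+\log\kappa$ up to a constant factor. In particular, for $\rho\le\sqrt K$, a lossless saving of a large factor $\rho$ costs $\kappa=e^{\Theta(\rho)}$, independently of $K$.
   - *Approximation.* For periodic signals with a uniformly random fundamental and boundedly many harmonics, and for large $\kappa\le K^{O(1)}$, we determine the optimal loss up to $o(1)$. For a large saving $\rho$, it falls from 1 to 0 at $\log\log\kappa\sim\sqrt{2\log\rho}$.

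## 2 Preliminaries

Throughout, $G=\mathbb R/2\pi\mathbb Z$, $[K]=\{1,\dots,K\}$, and $p$ denotes a prime. We write $A\ll B$ for $A=O(B)$, and $A\asymp B$ for $A\ll B\ll A$. Appendix A states the published results that we use.

**Band-limited signals.** FT identifies the real signals of mean zero and bandwidth $K$ with the Euclidean space $V_K=\mathbb C^K$. The shift acts by
$$(\theta\circ z)_k=e^{ik\theta}z_k .$$
The *pure tone* of frequency $k$ is the orbit of the $k$-th basis vector.

**Spectrum.** A continuous representation $M$ of $G$ on a finite-dimensional real space decomposes into trivial blocks and planar rotations by angles $f\theta$, with $f$ a positive integer. Its *spectrum* $S$ is the set of frequencies $f$ that occur. Multiplicities and trivial blocks are not counted. In the matrix latent space of [1], $|S|\le a/2$.

## 3 Neural Fourier Transform with few frequencies

An *NFT* on $V_K$ consists of such a representation $M$ on a Euclidean space $W$, together with Lipschitz maps $\Phi:V_K\to W$ and $\Psi:W\to V_K$ satisfying
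$$\Phi(\theta\circ x)=M(\theta)\Phi(x).$$
It is *lossless* if $\Psi\Phi=\mathrm{id}$. Its *condition number* is $\mathrm{Lip}(\Phi)\,\mathrm{Lip}(\Psi)$. This is unchanged by rescaling the latent space, and equals 1 for FT. We do not require $M$ to be orthogonal or $\Psi$ to be equivariant.

If $k$ divides $f$, we call $f/k$ the *multiplier*. For a spectrum $S$ and $T>0$, put
$$S_k(T)=\{f\in S:\ k\mid f,\ \ f/k\le T\}.$$
The next two lemmas show that $\kappa$ is governed by the multipliers needed to write each $k$ as a gcd.

**Lemma 3.1.** *Consider an NFT with condition number at most $\kappa$. Let $x$ be a unit vector supported on the frequencies $k,2k,\dots,Hk$. Suppose that $S_k(T)$ is empty, or that $H=1$ and $\gcd S_k(T)\ne k$. Then the root mean square reconstruction error on the orbit of $x$ is at least $1-H\kappa/T$.*

**Lemma 3.2.** *Let $A\subseteq[K]$ be nonempty. For each $k\in A$, let $F_k$ be a finite set of positive integers with gcd $k$. Then there is an NFT with spectrum $\bigcup_kF_k$ and $\dim W=2\sum_k|F_k|$, such that $\Psi\Phi$ is the orthogonal projection onto the frequencies in $A$. Its condition number is at most*
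$$\max_{k\in A}\ 2\,|F_k|^{1/2}\,\frac{\min F_k}{k}\,\frac{\max F_k}{k}. \tag{1}$$
*In particular, it is at most $2T^3$ if all multipliers are at most $T$.*

The proofs are in Appendix B.

## 4 Theory

All theorems in this section are proved in Appendix C.

**Existence.** Call a set of positive integers a *gcd basis* of $[K]$ if every $k\le K$ is the gcd of a nonempty subset of it. Let $r_0(K)$ be the least size of a gcd basis.

**Theorem 4.1 (Fewest frequencies).** *An injective equivariant encoder of $V_K$, continuous or not, needs at least $r_0(K)$ frequencies, and some lossless NFT has exactly this many. For large $K$,*
$$\Big(\frac{\log K}{\log\log K}\Big)^2\ \ll\ r_0(K)\ \ll\ \Big(\frac{\log K}{\log\log K}\Big)^2\log\log\log K .$$

**Conditioning.** Let $\kappa^*(K,r)$ be the infimum of the condition numbers of lossless NFTs on $V_K$ with at most $r$ frequencies. Define
$$E(K,r)=\frac Kr\cdot\frac{\log K}{\log(r/\log K)} .$$

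**Theorem 4.2 (Price of few frequencies).** *For large $K$ and all $2r_0(K)\le r\le K$, with absolute constants,*
$$1+\log\kappa^*(K,r)\asymp E(K,r).$$
*If in addition $r/r_0(K)\to\infty$ and $r=K^{o(1)}$, then*
$$\log\kappa^*(K,r)=(1+o(1))\,E(K,r).$$
*The lower bounds remain true for NFTs that only reconstruct each pure tone with root mean square error below $1/2$. The upper bounds are attained with $\dim W=O(K\log^2K)$, and with $\dim W=O(K)$ when $r\ge K^{2/5}$.*

In this range $E\asymp K\log K/(r\log r)$, so $E\asymp K/r$ whenever $r$ is at least a fixed power of $K$. Thus any constant factor can be saved with a condition number that does not grow with the bandwidth. Multiplicity is not being abused here: the latent dimension is $O(K)$, and every lossless NFT needs at least $2K$. At the other end, $r=\lfloor\log^2K\rfloor$ gives $\log\kappa^*\sim K/(\log K\log\log K)$.

The bounds transfer to nonlinear actions. If $V_K$ is observed through a bi-Lipschitz deformation of distortion $D$, then $\kappa^*$ changes by a factor of at most $D$. Moreover, our encoders process each Fourier coefficient separately, so they can be applied block by block to the code of another NFT. Consequently, suppose that any dataset has a lossless NFT with orthogonal $M$, spectrum in $[K]$ and condition number $\kappa_0$. Then, for $r$ as in the theorem, it has one with at most $r$ frequencies and condition number $\kappa_0e^{O(E(K,r))}$.

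**Approximation.** We now turn to the mean squared loss used in [1]. Fix $H\ge1$ and draw a fundamental frequency $k$ uniformly from $[K]$. Given $k$, draw a unit vector $x\in V_{HK}$ supported on $k,2k,\dots,Hk$, from any distribution. Draw $\theta$ uniformly and independently. Let
$$\mathcal L^*(K,r,\kappa)=\inf\ \mathbb E\,\|\theta\circ x-\Psi\Phi(\theta\circ x)\|^2,$$
where the infimum is over NFTs with at most $r$ frequencies and condition number at most $\kappa$. Write $\mathcal N$ for the standard normal distribution function.

**Theorem 4.3 (Optimal nonlinear filter).** *Fix $H\ge1$ and $c>0$, and put $\ell=\log\log\kappa$. As $\kappa\to\infty$, uniformly in $K\ge\kappa^c$, in $r\ge1$ and in the distribution of $x$ given $k$,*
$$\mathcal L^*(K,r,\kappa)=\mathcal N\!\left(\frac{\log(K/r)-\ell^2/2}{\sqrt{\ell^3/3}}\right)+o(1).$$

For $H=1$, keeping the $r$ strongest Fourier modes has loss $1-r/K$. Let $\rho=K/r\to\infty$. The theorem says that no NFT whose condition number is polynomial in $\rho$ improves on this by more than $o(1)$. On the other hand, for any fixed $\varepsilon>0$, a condition number $\exp\exp\sqrt{(2+\varepsilon)\log\rho}$ brings the loss down to $o(1)$, provided this number is at most $K^{O(1)}$.

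## 5 Related works and discussions

NFT [1] builds on meta-sequential prediction [2]. The uniqueness corollary in Appendix C.2 of [1] asserts that two invertible equivariant encoders have isomorphic latent representations. The elementary example $z\mapsto(z^2,z^3)$ shows that this needs further hypotheses. The underlying fact, that products of eigenfunctions are eigenfunctions, is familiar in Koopman theory [3]. The formal Nonlinear Fourier Filter theorem of [1] also leaves multiplicity unlimited, but it fixes a kernel and measures signal strength in the associated feature space. Theorem 4.3 does not contradict it, since we optimize over all encoders of a given condition number.

The existence of equivariant embeddings goes back to Mostow and Palais [4], and Kvalheim and Arathoon [5] characterize linearizing embeddings for large classes of flows. Wasserman [6] embeds manifolds into multiples of a fixed representation, and the stabilizer argument in Theorem 4.1 is a simple instance of that classical approach. Linear equivariant autoencoders are analyzed in [7]. Bi-Lipschitz invariant theory [8, 9] studies the distortion of orbit spaces, and [8] uses homogeneous extension from the sphere, as we do in Lemma 3.2. To our knowledge, none of these works gives a trade-off between distortion and the number of distinct irreducible representations.

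The closest combinatorial work concerns the 2-dimension of the divisibility order on $[K]$, which is at most $r_0(K)$. Lewis and Souza [10] proved the lower bound that we use in Theorem 4.1, and the upper bound $O(\log^2K/\log\log K)$ for the 2-dimension. Souza and Versteegen [11] obtained a better upper bound for the smaller Dushnik–Miller dimension, and noted that their proof does not extend to the 2-dimension. Theorem 4.1 gives that extension. Its proof adapts to prime powers their division of the primes into three ranges and their use of polynomial cover-free families [12].

Neither [10] nor [11] restricts the size of the integers, which is the difficulty in Theorems 4.2 and 4.3. Structured sets of bounded integers containing a multiple of every $k\le K$ appear in work of Umans and Wang [13] on factoring. The limit law in Appendix C.5 is a weighted form of the Erdős–Kac theorem [14], proved by the moment method of [15].

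## 6 Limitations and Future work

We leave a factor $\log\log\log K$ open in $r_0(K)$, and we do not give a matching upper bound on $\kappa^*$ for $r_0\le r<2r_0$. Our group is the continuous circle. Finite cyclic groups, which several experiments in [1] use, allow aliasing and may behave differently. Theorem 4.3 is specific to the stated distributions, and its convergence in $\kappa$ is very slow. Finally, our results concern the best possible encoders, and do not say which ones training finds.

## A Elements of prime numbers and Lipschitz maps

We use the following published results. For the first two, see [16].

**(F1) Prime number theorem and Mertens' estimates.** We have $\pi(x)\sim x/\log x$ and $\sum_{p\le x}\log p\sim\log\operatorname{lcm}(1,\dots,\lfloor x\rfloor)\sim x$. Also $\sum_{p\le x}1/p=\log\log x+O(1)$ and $\sum_{p\le x}(\log p)/p=\log x+O(1)$.

**(F2) Sieve bounds.** For $y\ge2$, the number of integers $1<b\le x$ with no prime factor below $y$ is $\ll x/\log y$. For $2\le y\le\sqrt x$, the number of $b\le x$ with no prime factor at most $y$ is $\gg x/\log y$.

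**(F3) Kirszbraun's theorem.** A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

**(F4) [10, Theorem 1.2].** If the divisibility order on $[K]$ embeds in the subsets of $[d]$ ordered by inclusion, then $d\ge(\frac1{16}-o(1))(\log K/\log\log K)^2$. The least such $d$ is the 2-dimension.

## B Proofs of Lemmas in Sec 3

**Proof of Lemma 3.1.** The curve $x(t)=(t/k)\circ x$ is $2\pi$-periodic and $H$-Lipschitz. It has mean zero and constant norm 1. The curve $\gamma(t)=\Phi(x(t))=M(t/k)\Phi(x)$ is a finite sum of exponentials with frequencies $0$ and $\pm f/k$, where $f\in S$. Since $\gamma$ is $2\pi$-periodic, only the integer frequencies occur.

Let $\gamma_T$ keep the terms whose frequency has absolute value at most $T$. With $\|\cdot\|_2$ the root mean square over a period, Parseval's identity gives
$$\|\gamma-\gamma_T\|_2\le\|\gamma'\|_2/T\le H\,\mathrm{Lip}(\Phi)/T .$$
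Hence $\|\Psi\gamma-\Psi\gamma_T\|_2\le H\kappa/T$.

If $S_k(T)$ is empty, then $\Psi\gamma_T$ is constant. If $H=1$ and $\gcd S_k(T)=dk$ with $d>1$, then $\Psi\gamma_T$ has period $2\pi/d$, while $x(t)=e^{it}x$. In both cases $\Psi\gamma_T$ is orthogonal to $x(\cdot)$, so $\|x(\cdot)-\Psi\gamma_T\|_2\ge1$. The triangle inequality completes the proof. ∎

**Proof of Lemma 3.2.** Fix $k\in A$, and let $n_1<\dots<n_t$ be the multipliers of $F_k$. Their gcd is 1. Define $\varphi_k:\mathbb C\to\mathbb C^t$ by
$$\varphi_k(\rho e^{i\tau})=\big(\rho e^{in_j\tau}/n_j\big)_{j\le t}.$$
When the input rotates with frequency $k$, the $j$-th output rotates with frequency $n_jk$.

For $u\in\mathbb R$, put $\delta=\max_j\operatorname{dist}(u,n_j^{-1}\mathbb Z)$. We claim that
$$\delta\ge\operatorname{dist}(u,\mathbb Z)/(n_1n_t).$$
This is clear if $\delta\ge1/(2n_1n_t)$. Otherwise the nearest fractions $a_j/n_j$ satisfy $|a_j/n_j-a_1/n_1|<1/(n_1n_j)$, so they are all equal. The denominator of their common value divides every $n_j$, so that value is an integer. Then $\operatorname{dist}(u,\mathbb Z)\le\delta$, which proves the claim.

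Let $z,z'$ have moduli $\rho,\rho'$ and arguments differing by $2\pi u$. Then
$$|z-z'|^2=(\rho-\rho')^2+\rho\rho'|e^{2\pi iu}-1|^2,$$
$$\|\varphi_k(z)-\varphi_k(z')\|^2=(\rho-\rho')^2\sum_j\frac1{n_j^2}+\rho\rho'\sum_j\frac{|e^{2\pi in_ju}-1|^2}{n_j^2}.$$
Each $|e^{2\pi in_ju}-1|/n_j$ is at most $|e^{2\pi iu}-1|$. The largest of them is at least $4\delta$, and by the claim $4\delta\ge|e^{2\pi iu}-1|/(2n_1n_t)$. Therefore
$$\frac{|z-z'|}{2n_1n_t}\le\|\varphi_k(z)-\varphi_k(z')\|\le\sqrt t\,|z-z'| .$$

Set $\Phi(z)=(|F_k|^{-1/2}\varphi_k(z_k))_{k\in A}$. This map is 1-Lipschitz. The map sending $\Phi(z)$ to the projection of $z$ onto the frequencies in $A$ has Lipschitz constant at most (1). Extend it to $\Psi$ by (F3). ∎

## C Proofs of Theorems in Sec 4

Throughout this appendix, $K$ is large and $L=\log K$. We write $v_p$ for the $p$-adic valuation.

### C.1 Fewest frequencies

An injective equivariant map preserves stabilizers. The $k$-th basis vector of $V_K$ has a stabilizer of order $k$. The stabilizer of a latent vector has order equal to the gcd of the frequencies in which that vector has a nonzero component, and is all of $G$ if there are none. So the spectrum must be a gcd basis. The converse is Lemma 3.2.

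For a gcd basis $S$, the map $k\mapsto\{f\in S:k\nmid f\}$ is an order embedding. The lower bound on $r_0$ therefore follows from (F4).

For the upper bound, call a set $A$ of prime powers a *test*. Let $f_A$ be the lcm of all $k\le K$ that have no divisor in $A$. Consider pairs $(k,p^\nu)$ with $k,p^\nu\le K$ and $p^\nu\nmid k$. Say that $A$ *separates* the pair if it contains $p^\nu$ and no divisor of $k$. In that case $k\mid f_A$ and $p^\nu\nmid f_A$. If a family of tests separates all pairs, then the numbers $f_A$, together with $\operatorname{lcm}(1,\dots,K)$, form a gcd basis. We treat three ranges of $p$.

*The range $p\le L$.* Use the singletons $\{p^\nu\}$. Their number is at most $\sum_{p\le L}L/\log p\ll L^2/\log^2L$.

*The range $p>\exp(\log^2L)$.* For all primes $p'\le K$, choose independent integers $\nu_{p'}\ge0$ with $\Pr(\nu_{p'}\ge n)=(p')^{-n/L}$. Let $A$ contain the powers of each $p'$ with exponent above $\nu_{p'}$. The pair is separated if $\nu_{p'}\ge v_{p'}(k)$ for all $p'$, with equality at $p$. This event has probability
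$$k^{-1/L}(1-p^{-1/L})\ge\frac{\log^2L}{6L}.$$
So $\lceil18L^2/\log^2L\rceil$ independent tests miss a given pair with probability at most $K^{-3}$. There are at most $K^2$ pairs, so some outcome separates them all.

*The remaining primes.* Cover them by $O(\log\log L)$ intervals $(y,y^2]$ with $y\ge L$. Fix one interval and an exponent $\nu\le L$. Choose a prime $q$ between $8L/(\min(\nu,\sqrt L)\log L)$ and twice that number, and put $D=\lceil6\log y/\log L\rceil$. Then $q\ge L^{1/3}$ and $q^D\ge y^2$. We may thus assign distinct polynomials $h_p\in\mathbb F_q[X]$ of degree less than $D$ to the primes of the interval. Use the $q^2$ tests
$$\{p^\nu:h_p(\xi)=\zeta\},\qquad \xi,\zeta\in\mathbb F_q .$$
At most $L/(\nu\log y)$ primes $p'$ of the interval satisfy $(p')^\nu\mid k$. Their polynomials agree with $h_p$ at no more than $DL/(\nu\log y)\le7L/(\nu\log L)<q$ points in total. Hence some test separates $(k,p^\nu)$. Summing $q^2$ over $\nu\le L$ gives $O(L^2/\log^2L)$ tests for each interval.

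The total is $O(L^2\log\log L/\log^2L)$, which proves Theorem 4.1. ∎

### C.2 The lower bound in Theorem 4.2

Write $E=E(K,r)$ and $\lambda=\log(r/L)$. Then $\lambda\le L$, so $E\ge K/r$. By Theorem 4.1, $\lambda\to\infty$.

Consider an NFT with at most $r$ frequencies, condition number $\kappa$, and error below $1/2$ on every pure tone. Lemma 3.1 with $T\uparrow1$ gives $\kappa\ge1/2$. Now put $T=4\kappa\ge2$. The same lemma gives
$$\gcd S_k(T)=k\qquad\text{for all }k\le K. \tag{2}$$

In particular, the sets $S_p(T)$ for primes $p\le K$ are distinct. Fix $\varepsilon\in(0,1)$ and let $u=(1-\varepsilon)L/\lambda$. The number of subsets of $S$ of size at most $u$ is at most $(er/u)^u=K^{1-\varepsilon+o(1)}$. So (F1) gives
$$(1-o(1))\,uK\le\sum_{p\le K}|S_p(T)|\log p\le\sum_{f\in S,\ f\le TK}\log f\le r\log(TK).$$
Since $\varepsilon$ is arbitrary,
$$\log T\ge(1-o(1))E-L .$$
This is the asymptotic lower bound when $r=K^{o(1)}$. It also gives $\log T\gg E$ whenever $E\ge4L$.

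Suppose that $E<4L$. Then $r>K/(4L)$, so $E\le2K/r$. If $T>\sqrt K$, then $\log T>E/8$. Otherwise, consider the integers $k\le K$ with no prime factor at most $T$. By (2), each has a multiple $f\in S$ with $f/k\le T$. We recover $k$ from $f$ by deleting all prime factors that are at most $T$. Distinct $k$ therefore need distinct $f$, and (F2) gives $r\gg K/\log T$.

In all cases $1+\log\kappa\gg\log T\gg E$. ∎

### C.3 The upper bound for $r\le K^{2/5}$

Fix $\eta\in(0,1/4]$ and put $y=C_1K/(\eta r)$, where $C_1$ is a large absolute constant. Then $K^{3/5}\le y\le K$. We use three families of frequencies.

*Integers with no prime factor above $y$.* Take a smallest gcd basis of $[K]$, and replace each element by its gcd with $\prod_{p\le y}p^{\lfloor L/\log p\rfloor}$. This gives at most $r_0(K)$ frequencies, each of logarithm at most $\pi(y)L\ll y$. Every such $k$ is the gcd of a subset $F_k$ of them.

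Every other $k\le K$ has the form $k=ap$ with $p>y$ and $a<K/y<y$.

*Recovering $a$.* For each $j\ge0$ with $K/2^j>y$, take the primes above $y$ in $(K/2^{j+1},K/2^j]$. Split them into $O(K/(2^jy))$ groups of at most $\lceil y/L\rceil$ primes. By Theorem 4.1, $[2^{j+1}]$ has a gcd basis of size $O((j+1)^2)$. We may assume that its elements divide $\operatorname{lcm}(1,\dots,2^{j+1})$. Multiply each of these elements by the product of each group.

The resulting frequencies have logarithm $O(y+2^j)=O(y)$. Their number is
$$\ll\sum_j\frac{(j+1)^2K}{2^jy}\ll\frac Ky,$$
which is at most $\eta r$ if $C_1$ is large. For $k=ap$, some $O(L^2)$ of them have gcd $aP$, where $P$ is the product of the group containing $p$.

*Recovering $p$.* Put
$$R=\lfloor(1-\eta)r\rfloor-r_0(K)\ge r/5,\qquad w=\Big\lceil\frac L{\log(R/L)}\Big\rceil\le(1+o(1))\frac L\lambda+1 .$$
Since $w\le L$, we have $\binom Rw\ge(R/L)^w\ge K$. Assign distinct $w$-subsets $I_p\subseteq\mathbb Z/R\mathbb Z$ to the primes in $(y,K]$, using up one translation orbit of subsets before starting the next. A complete orbit covers all points equally often, and the last orbit covers each point at most $w$ times. Thus each point lies in at most $w\pi(K)/R+w$ of the sets $I_p$.

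Let $Q=\operatorname{lcm}(1,\dots,\lfloor K/y\rfloor)$, and use the $R$ frequencies
$$f_i=Q\prod_{p:\ i\in I_p}p .$$
By (F1), $\log f_i\le(1+o(1))wK/R+O(y)$. No $I_p$ contains another, so $\gcd\{f_i:i\in I_p\}=Qp$.

For $k=ap$, let $F_k$ be the union of the two subsets just found. We have $a\mid Q$, $p\mid P$ and $\gcd(P,Q)=1$. Hence $\gcd F_k=\gcd(aP,Qp)=k$.

Altogether we have used at most $r$ frequencies. Every $F_k$ has $O(L^2)$ elements, and its least element is $e^{O(y)}$. Lemma 3.2 gives $\dim W=O(KL^2)$ and
$$\log\kappa^*\le(1+o(1))\frac{wK}R+O\Big(\frac K{\eta r}\Big).$$
With $\eta=1/4$ this is $O(E)$. If $r/r_0\to\infty$ and $r=K^{o(1)}$, then $R\sim(1-\eta)r$ and $L/\lambda\to\infty$. The bound becomes $(\frac1{1-\eta}+o(1))E$, and we let $\eta\to0$. ∎

### C.4 The upper bound for $r\ge K^{2/5}$

Now the multipliers may have to be far smaller than $K$. We replace a few of the smallest prime factors of each $k$ by products of primes of similar size, so that many different $k$ share a frequency.

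The *level* of a prime $p$ is $\lfloor\log_2p\rfloor$. Level $j$ contains $O(2^j/j)$ primes, and their reciprocals sum to at most $C_0/j$ for an absolute constant $C_0$. Put $j_0=8C_0$, and fix an integer $s\ge2$.

**Lemma C.1.** *Each prime $p$ of level $j$ can be given four* blocks *$\beta_1(p),\dots,\beta_4(p)$, each a product of primes of level $j$, whose gcd is $p$. They can be chosen so that*
$$\log\frac{\beta_i(p)}p\ll\min(s,2^j),\qquad b_j\ll\frac{2^j}s+2^{j/4},$$
*where $b_j$ is the number of distinct blocks of level $j$. For $j<j_0$, all four blocks equal $p$.*

*Proof.* Only $j\ge j_0$ needs an argument. Let $q=\lceil\max(2^j/s,2^{j/4})\rceil$. Number the $n\le q^4$ primes of level $j$ from $0$ to $n-1$, and let $d_0,\dots,d_3$ be the base-$q$ digits of the index, with $d_0$ least significant. Each of the functions
$$d_0,\quad d_0+d_1,\quad d_0+d_2,\quad d_0+d_3\pmod q$$
partitions these primes into at most $q$ classes of size at most $\lceil n/q\rceil$. Together the four functions determine the prime. Let $\beta_i(p)$ be the product of the class of $p$ in the $i$-th partition. Then $b_j\le4q$ and $\log(\beta_i(p)/p)\le(j+1)n/q\ll2^j/q$. ∎

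**Block substitution.** Suppose that some prime factors of $k$, counted with multiplicity, have been selected, so that $k=p_1\cdots p_m\,b$. Let $\mu(k)$ be the maximum of 1 and the largest number of prime factors of $k$ at a single level $j\ge j_0$.

For each $(i_1,\dots,i_{\mu(k)})\in[4]^{\mu(k)}$, form a frequency by replacing the $u$-th selected prime of every level $j\ge j_0$ with its $i_u$-th block. Let $F_k$ be the set of these frequencies. Any prime divides blocks of one level only, and within a level all combinations of blocks occur. Minimizing each valuation therefore gives $\gcd F_k=k$.

At most $K(C_0/j)^u$ integers $k\le K$ have $u$ or more prime factors of level $j$. So, whatever the selection,
$$\sum_{k\le K}|F_k|\le4K+K\sum_{j\ge j_0}\sum_{u\ge2}(4C_0/j)^u\ll K. \tag{3}$$

A *word* is a multiset of blocks of level at most $s$, and its *degree* is the sum of their levels. Let $c_n$ be the number of words of degree $n$. Lemma C.1 gives
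$$\sum_{j\le s}b_j2^{-j}\ll1,\qquad\text{and hence}\qquad\sum_nc_n2^{-n}=\prod_{j\le s}(1-2^{-j})^{-b_j}\ll1. \tag{4}$$

**Lemma C.2.** *We have $c_0+\dots+c_n\ll2^n/s+2^{n/3}$.*

*Proof.* Call level $j$ dense if $2^j/s\ge2^{j/4}$, and sparse otherwise. The number of words of degree at most $n$ that use only sparse levels is at most
$$2^{n/3}\prod_{j\text{ sparse}}(1-2^{-j/3})^{-b_j}\ll2^{n/3},$$
because $\sum_j2^{j/4-j/3}$ converges. Every other word of degree at most $n$ consists of a word of some degree $n'$ and one block of a dense level at most $n-n'$. There are $O(2^{n-n'}/s)$ such blocks. Sum over $n'$ and use (4). ∎

**Lemma C.3.** *The selection can be made so that all multipliers are $e^{O(s)}$ and*
$$\Big|\bigcup_{k\le K}F_k\Big|\ll K/s+K^{1/3}.$$

*Proof.* Put $h=\lceil2\log_2s\rceil$. By Lemma C.2, $c_n\ll2^n/s$ for $n\ge h$.

Select the prime factors of $k$ in increasing order. Stop when no factor of level at most $s$ remains, or immediately after selecting a prime whose predecessors have levels summing to at least $h$.

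The levels of all but the last two selected primes sum to less than $h$. Since $\min(s,2^j)\ll js/h$, these primes contribute $O(s)$ to the logarithm of a multiplier. The last two also contribute $O(s)$. This proves the first assertion.

Each frequency is the product of the blocks of a word and the unselected cofactor $b$. If the word has degree $n$, then $b\le K/2^n$. We count the possibilities in three cases.

1. If $b=1$, the degree is at most $\log_2K$. Lemma C.2 gives $O(K/s+K^{1/3})$ frequencies.
2. If $b>1$ has no prime factor of level at most $s$, then (F2) and (4) give $\ll\sum_nc_nK/(2^ns)\ll K/s$ frequencies.
3. Otherwise the second stopping rule was used. Let $j\le s$ be the level of the last selected prime. The levels of its predecessors sum to some $n\in[h,h+j)$, and $b>1$ has no prime factor below $2^j$. By (F2) and (4), the number of frequencies is
$$\ll\sum_{j\le s}\ \sum_{n=h}^{h+j-1}c_n\,b_j\,\frac K{2^{n+j}\,j}\ \ll\ \frac Ks\sum_{j\le s}b_j2^{-j}\ \ll\ \frac Ks .$$

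Adding the three counts proves the lemma. ∎

For $K^{2/5}\le r\le K$, take $s=\lceil C_2K/r\rceil$ with $C_2$ a large absolute constant. Lemma C.3 then uses at most $r$ frequencies. Lemma 3.2 and (3) give $1+\log\kappa^*\ll s\ll E$ with $\dim W=O(K)$. This completes the proof of Theorem 4.2. ∎

### C.5 The optimal nonlinear filter

Here constants may depend on $H$ and $c$, and probabilities refer to a uniform $k\in[K]$. Put $T=\kappa^2$, and define
$$\alpha_p=\log\frac{\log T}{\log p}\quad(p\le T),\qquad g(k)=\sum_{p\mid k,\ p\le T}\alpha_p .$$
Note that $0\le\alpha_p\ll\ell$. We will see that $g(k)$ measures the logarithm of the saving that is available at $k$.

**Lemma C.4.** *Uniformly in $B\in\mathbb R$,*
$$\Pr(g(k)\le B)=\mathcal N\Big(\frac{B-\ell^2/2}{\sqrt{\ell^3/3}}\Big)+o(1).$$

*Proof.* Primes $p>T^{1/\ell}$ have $\alpha_p\le\log\ell$, and their reciprocals up to $T$ sum to $O(\log\ell)$. They contribute $O(\log^2\ell)$ to $\mathbb Eg$, so by Markov's inequality we may discard them.

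For the remaining primes, compare $g$ with $\sum_p\alpha_p\xi_p$, where the $\xi_p$ are independent Bernoulli variables of mean $1/p$. By (F1) and partial summation, this sum has mean $\ell^2/2+O(\ell)$ and variance $\ell^3/3+O(\ell^2)$. Its terms are $O(\ell)=o(\ell^{3/2})$, so its standardized moments tend to the Gaussian moments.

Since $\Pr(d\mid k)=1/d+O(1/K)$, the $m$-th moments of the two sums about this mean differ by $O_m((\ell T^{1/\ell})^m/K)=o(1)$. The method of moments gives convergence in distribution. It is uniform in $B$ because $\mathcal N$ is continuous. ∎

**Lower bound.** Call $k$ *covered* if $S_k(T)\ne\emptyset$. By Lemma 3.1, the conditional loss at an uncovered $k$ is at least $(1-H/\kappa)^2$.

Let $\sigma(n)$ be the largest divisor of $n$ with no prime factor above $T$. By (F1),
$$\mathbb E\log\sigma(k)\le\sum_{p\le T}\frac{\log p}{p-1}\ll\log T .$$
Hence $\sigma(k)\le T^\ell$ with probability $1-O(1/\ell)$.

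Suppose that $\sigma(k)\le T^\ell$ and $f\in S_k(T)$. Then $f/\sigma(f)=k/\sigma(k)$ and $\sigma(f)\le T^{\ell+1}$. So $k$ is determined by $f$ and the divisor $\sigma(k)$ of $\sigma(f)$, and $g(k)=g(\sigma(k))$. Moreover,
$$\sum_{d\mid\sigma(f)}e^{-g(d)}=\prod_{p\le T}\Big(1+v_p(f)\frac{\log p}{\log T}\Big)\le\exp\frac{\log\sigma(f)}{\log T}\le e^{\ell+1}.$$
It follows that at most $re^{B+\ell+1}$ covered integers have $\sigma(k)\le T^\ell$ and $g(k)\le B$. For $B=\log(K/r)-2\ell$, this number is $o(K)$. Therefore
$$\mathcal L^*\ge\Pr\big(g(k)\le\log(K/r)-2\ell\big)-o(1). \tag{5}$$

**Upper bound.** Apply Lemma C.1 with $s=\lfloor(\log\kappa)/\ell^2\rfloor$. Call a prime *usable* if its level lies in $[2\log_2s,\,s]$, and let $g'$ be the part of $g$ that comes from usable primes. By (F1), the reciprocals of the other primes up to $T$ sum to $O(\log\ell)$. Thus $\mathbb E(g-g')\ll\ell\log\ell$.

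Put $B=\log(K/r)+\ell^{4/3}$. Let $A$ be the set of $k\le K$ that satisfy $g'(k)\ge B$ and have at most $\ell^{5/4}$ distinct usable prime factors. The expected number of such factors is $O(\ell)$, so Markov's inequality gives
$$\Pr(k\notin A)\le\Pr\big(g(k)\le\log(K/r)+2\ell^{4/3}\big)+o(1). \tag{6}$$

For $k\in A$, select each distinct usable prime factor once, and form $F_k$ by block substitution. All multipliers are $\exp O(\ell^{5/4}s)=\kappa^{o(1)}$.

If $p$ is usable and has level $j$, then $b_j2^{-j}\ll1/s$ and $e^{-\alpha_p}\gg j/(\ell^2s)$. Hence
$$b_j2^{-j}\le\frac{C\ell^2}{j}\,e^{-\alpha_p}.$$
Fix a sequence $j_1,\dots,j_m$ of selected levels that occurs for some $k\in A$. Choosing the blocks and the cofactor shows that the number of frequencies with this sequence is at most
$$K\prod_ib_{j_i}2^{-j_i}\le Ke^{-B}\prod_i\frac{C\ell^2}{j_i}.$$
Sum over all sequences of length at most $\ell^{5/4}$, using $\sum_{j\le s}1/j\ll\ell$. For large $\kappa$, this gives
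$$\Big|\bigcup_{k\in A}F_k\Big|\le r\exp\big(-\ell^{4/3}+O(\ell^{5/4}\log\ell)\big)\le r/H .$$

For each data frequency of the form $ik$ with $i\le H$ and $k\in A$, choose one such factorization and use the set $iF_k$. It has gcd $ik$ and the same multipliers as $F_k$. Lemma 3.2 now gives an NFT with at most $r$ frequencies and condition number $\kappa^{o(1)}\le\kappa$. (If $A$ is empty, use the zero encoder and decoder.) Its loss is 0 when $k\in A$ and at most 1 otherwise, so $\mathcal L^*\le\Pr(k\notin A)$.

The shifts $2\ell$ in (5) and $2\ell^{4/3}$ in (6) are both $o(\ell^{3/2})$. Lemma C.4 therefore gives Theorem 4.3. ∎
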